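# A Nearly Tight Conditional Lower Bound on Approximation Schemes for the Geometric Unique Coverage Problem with Few Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric unique coverage problem, we choose among given rectangles so that as many given points as possible lie in exactly one chosen rectangle. For axis-parallel unit squares, Ito et al. (2016) find a $(1+\varepsilon)$-approximate solution in time $n^{O(1/\varepsilon)}$. We show that each further shape costs another power of $1/\varepsilon$. Fix $r\ge1$ and $\delta>0$. Under the Exponential Time Hypothesis (ETH), no approximation scheme runs in time $n^{O((1/\varepsilon)^{r-\delta})}$ on unit squares in $r$ orientations, or on axis-parallel rectangles of $r$ shapes, even if every shape is arbitrarily close to the axis-parallel unit square. Under Gap-ETH, time $2^{o(1/\varepsilon^r)}n^{O(1)}$ is also excluded. For axis-parallel rectangles whose side lengths are within a constant factor of each other, the exponent $r$ is the right one: we give a scheme running in time $n^{O((1/\varepsilon)^{r+\delta})}$.

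## 1. Introduction

An instance $\langle\mathcal P,\mathcal D\rangle$ of the *unique coverage problem* consists of a finite point set $\mathcal P$ and a finite set $\mathcal D$ of closed rectangles in the plane. For $\mathcal C\subseteq\mathcal D$, let $\mathsf{profit}(\mathcal P,\mathcal C)$ be the number of points of $\mathcal P$ lying in exactly one member of $\mathcal C$. The task is to maximize this number. A solution is *$(1+\varepsilon)$-approximate* if the optimum is at most $1+\varepsilon$ times its profit.

Two rectangles have the same *shape* if one is a translate of the other. Thus unit squares in $r$ orientations have $r$ shapes. We ask how the running time of a polynomial-time approximation scheme (PTAS) must depend on the number of shapes.

### 1.1. Past work and motivation

Unique coverage was introduced for general set systems by Demaine et al. [11], and for geometric objects by Erlebach and van Leeuwen [14]. For axis-parallel unit squares, van Leeuwen [24] proved NP-hardness and obtained ratio 2. Ito et al. [18] then gave a PTAS. They solve the problem exactly in time $n^{O(k)}$ when the points lie in $k$ horizontal *ribbons* of height one. The shifting strategy [1, 16] turns this into a scheme with running time $n^{O(1/\varepsilon)}$.

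Chan and Hu [10] gave another PTAS, which reads all coordinates modulo one. It is related to the synchronized sweep lines of Erlebach and van Leeuwen [15]. For weighted set cover, a PTAS is also known for rectangles of bounded integer side lengths [20]. The modulo-one approach needs a common unit of length. When every rectangle may have its own shape, Chan and Grant [9] showed that set cover is APX-hard even for slightly perturbed unit squares. The same holds for maximum coverage [4].

Lower bounds on the running time of geometric approximation schemes were developed by Marx [22]. In $\mathbb R^d$, bounds of the form $2^{\Omega(1/\varepsilon^{d-1})}$ [19] and $n^{\Omega(1/\varepsilon^{d-1})}$ [6] have been derived for several problems from the cube wiring theorem of de Berg et al. [3]. In the plane these exponents are linear in $1/\varepsilon$. One might therefore expect the bound of Ito et al. to survive the addition of a few shapes.

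### 1.2. Contribution of the paper

We show that it does not, assuming ETH. With $r$ shapes, the planar problem simulates a grid of dimension $r+1$, and the exponent of a PTAS must be essentially $(1/\varepsilon)^r$. The case $r=1$ follows the method of Marx and shows that the exponent in [18] is nearly optimal. The main content is the case $r\ge2$. We know of no earlier bound beyond $2^{\Omega(1/\varepsilon)}$ for planar coverage with a bounded number of similar-size fat shapes.

We also give a nearly matching scheme for axis-parallel rectangles with side lengths within a constant factor of each other. It needs no common unit of length.

Section 6 adds two further results. The lower bound holds for certain fixed lists of shapes with algebraic side lengths. Also, a second shape makes the exact problem NP-hard on two ribbons.

## 2. Main results

Coordinates are rational, except in Theorem 6.1. The shapes are part of the input, $n$ is the length of the input, and $0<\varepsilon\le1$. For $r\ge1$ and rational $0<\eta<1$, we define two classes of instances:

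- $\mathrm{Rect}(r,\eta)$: axis-parallel rectangles of at most $r$ shapes, with side lengths in $[1-\eta,1+\eta]$;
- $\mathrm{Sq}(r,\eta)$: unit squares in at most $r$ orientations, each within angle $\eta$ of axis-parallel.

**Theorem 2.1.** *Fix $r$, $\eta$ and one of the two classes. Consider algorithms that take $\varepsilon$ and an instance of the class, and return a $(1+\varepsilon)$-approximate solution.*

*(a) Under ETH, for every $\delta>0$, no such algorithm runs in time $n^{O((1/\varepsilon)^{r-\delta})}$.*

*(b) Under Gap-ETH, there is $\gamma>0$ such that no such algorithm runs in time $2^{\gamma/\varepsilon^r}n^{O(1)}$.*

*For $r=1$, both statements hold for axis-parallel unit squares.*

**Theorem 2.2.** *Fix $r\ge1$, $\Delta\ge1$ and $\delta>0$. For axis-parallel rectangles of at most $r$ shapes with side lengths in $[1,\Delta]$, a $(1+\varepsilon)$-approximate solution can be found deterministically in time $n^{O((1/\varepsilon)^{r+\delta})}$.*

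After scaling, Theorem 2.2 applies to $\mathrm{Rect}(r,\eta)$. Sections 3 and 4 derive the two theorems from three key lemmas, which are proved in Section 5.

### 2.1. Preliminaries

A *$(3,3)$-formula* is a CNF formula with at most three literals per clause and at most three occurrences per variable. Let $\mathsf{viol}(\varphi)$ be the least number of clauses violated by an assignment. Given a $(3,3)$-formula with $m$ clauses, the *$\beta$-gap problem* asks us to distinguish $\mathsf{viol}(\varphi)=0$ from $\mathsf{viol}(\varphi)\ge\beta m$. We use three known facts.

**(F1)** Under Gap-ETH [13, 21], there are $\beta,\gamma_0>0$ such that the $\beta$-gap problem cannot be solved in time $O(2^{\gamma_0m})$. This uses the linear-size reduction to $(3,3)$-formulas [23]; see [6, Lemma 3].

**(F2)** Under ETH, there is $\beta>0$ such that the $\beta$-gap problem cannot be solved in time $2^{O(m^{c})}$ for any $c<1$. This follows from the sparsification lemma [17], Dinur's PCP of quasi-linear size [12], and the same reduction.

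**(F3)** (Cube wiring [3], in the form stated in [6, Theorem 4].) Fix $d\ge3$. Every bipartite graph with $N$ vertices and maximum degree at most $2d$ can be drawn in the $d$-dimensional grid of side $O(N^{1/(d-1)})$, with its edges as internally vertex-disjoint paths. The drawing can be found in polynomial time.

Given a subfamily of a set system $H$, a *defect* is an element that is not covered exactly once. Let $\mathsf{def}(H)$ be the least number of defects over all subfamilies. A geometric instance *realizes* $H$ if it has the same incidences as $H$. Its optimum is then $|\mathcal P|-\mathsf{def}(H)$.

## 3. Lower bound

### 3.1. Basic idea of the reduction

Chan and Grant [9] place points on two diagonal lines, so that a nearly square rectangle reaches each line with one corner. We use many such lines and only $r$ shapes.

A rectangle can join a point on one line to a point on the next, and its shape determines how far the second point is displaced along the line. Displacements of different orders of magnitude act as independent directions, so $r$ shapes provide $r$ dimensions. A corner pushed slightly across a line covers consecutive points of that line. This provides one more dimension.

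### 3.2. Grid systems and the first key lemma

Let $e_0,\dots,e_r$ be the unit vectors of $\mathbb Z^{r+1}$. A *grid system* of dimension $r+1$ and side $K$ has a ground set $U\subseteq\{0,\dots,K-1\}^{r+1}$. Each of its sets is of one of two kinds:

- a *run*, consisting of all elements of $U$ on some segment parallel to $e_0$;
- a *link* $\{z,z+e_j\}\subseteq U$, where $1\le j\le r$.

**Lemma 3.1.** *Fix $r\ge1$. From a $(3,3)$-formula $\varphi$ with $m$ clauses, one can construct in polynomial time a grid system $H$ of dimension $r+1$ and side $K=\Theta(m^{1/r})$ such that $\mathsf{def}(H)\ge\mathsf{viol}(\varphi)/6$, and $\mathsf{def}(H)=0$ if $\varphi$ is satisfiable.*

The proof is given in Section 5.1.

### 3.3. Realization in the plane

A *layered system* has a parameter $M$ and a set of *steps* $\Sigma\subseteq\{0,\dots,M\}$ with $0\in\Sigma$. Its elements are integer pairs $(\ell,h)$, with *layer* $\ell\ge0$ and *height* $0\le h<M$. Each set is either a run, consisting of all elements of one layer whose heights lie in an interval, or a link $\{(\ell,h),(\ell+1,h+s)\}$ with $s\in\Sigma$.

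**Lemma 3.2.** *A layered system with $r$ steps can be realized in polynomial time both in $\mathrm{Rect}(r,\eta)$ and in $\mathrm{Sq}(r,\eta)$. If $r=1$, only axis-parallel unit squares are used.*

*Proof.* Use the coordinates $X=(x-y)/2$ and $Y=(x+y)/2$. This change of coordinates is a similarity. It turns an axis-parallel unit square into a translate of the diamond $|X|+|Y|\le1/2$. Put $\lambda=\eta/(100M^2)$, and place the element $(\ell,h)$ at
$$(X,Y)=\bigl((1-\lambda/2)\ell,\ \lambda h\bigr).$$
Each layer lies on a line of constant $X$.

*Runs.* Consider a run with heights from $h$ to $h'$, and let $w=\lambda((h'-h)/2+3/4)$. Take the diamond whose left tip has $Y=\lambda(h+h')/2$ and lies at distance $w$ to the left of the layer. On this layer it covers exactly the heights in $[h-3/4,h'+3/4]$. Since $\lambda/2<w<1/2$, it reaches no other layer.

*Links by unit squares.* Consider a link with step $s$. Put $t=\lambda s/2$ and $\theta=2\arctan t$, so that $\theta\le\eta/100$. Then
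$$\cos\theta=\frac{1-t^2}{1+t^2},\qquad \sin\theta=\frac{2t}{1+t^2}$$
are rational. Center a diamond at the midpoint of the two points and rotate it by $\theta$. The vector from the right point to the right tip is
$$\Bigl(\frac\lambda4-\frac{t^2}{1+t^2},\ -\frac{t^3}{1+t^2}\Bigr),\qquad\text{where } t^2\le\frac{\lambda}{400}.$$
The two sides at this tip have slopes of opposite signs, with absolute values in $[1/2,2]$. So the diamond meets the line of the right layer in a segment that extends between $\lambda/10$ and $\lambda/2$ above the tip, and likewise below it. This segment contains the right point and no other point. The left side is symmetric, and no other layer is reached.

The orientation depends only on $s$, and step $0$ gives an axis-parallel square. Hence the instance is in $\mathrm{Sq}(r,\eta)$.

*Links by axis-parallel rectangles.* For step $0$, keep the square above. For $s>0$, take the rectangle that is axis-parallel in $(x,y)$ and has the two points as its upper left and lower right corners. Its side lengths are $1-\lambda/2\pm\lambda s$. On this rectangle, $X$ attains its minimum and maximum only at these two corners, so it contains no other point. This gives an instance in $\mathrm{Rect}(r,\eta)$. □

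### 3.4. Proof of Theorem 2.1

Let $\varphi$ be an instance of the $\beta$-gap problem, and let $H$ be given by Lemma 3.1. Map each element $z=(z_0,\dots,z_r)$ to
$$\ell=z_1+\dots+z_r,\qquad h=z_0+\sum_{j=2}^r z_jK^{j-1}.$$
The base-$K$ digits of $h$ determine $z_0,z_2,\dots,z_r$, and then $\ell$ determines $z_1$. So the map is injective and sends runs to runs. A link in direction $e_1$ gets step $0$, and a link in direction $e_j$ with $j\ge2$ gets step $K^{j-1}$. Thus $H$ is a layered system with $r$ steps and $M=K^r$. Lemma 3.2 realizes it with $|\mathcal P|\le K^{r+1}$ and $n=m^{O(1)}$.

Set
$$\varepsilon=\frac{\beta m}{12K^{r+1}}=\Theta(m^{-1/r}).$$
If $\varphi$ is satisfiable, a $(1+\varepsilon)$-approximate solution has at most $\varepsilon|\mathcal P|\le\beta m/12$ defects. If $\mathsf{viol}(\varphi)\ge\beta m$, every solution has at least $\beta m/6$ defects. So an approximate solution decides the gap problem.

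The running time in (a) becomes $2^{O(m^{1-\delta/r}\log m)}$, where we may assume $\delta<r$. This contradicts (F2). The running time in (b) becomes $2^{O(\gamma m)}m^{O(1)}$, which contradicts (F1) for small $\gamma$. □

## 4. Algorithm for a constant number of shapes

For $r=1$, Theorem 2.2 follows from [18] by scaling the axes. So let $r\ge2$, and take $\Delta$ to be an integer. Fix a small constant $\delta_0>0$. Let $k$ be a large integer, chosen later, and put $b=\lceil k^{\delta_0}\rceil$. Hidden constants depend only on $r$, $\Delta$ and $\delta_0$.

### 4.1. Basic idea of the algorithm

We first reduce to a $k\times k$ box and guess $O(k^2)$ rectangles of the solution. After this, every other rectangle matters only near two opposite corners, as in the lower bound.

We then sweep the box in an order that reaches the two corners of almost every rectangle at the same moment. The sweep front consists of about $k^r$ short segments. Only a constant number of rectangles must be remembered for each segment, so dynamic programming applies.

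### 4.2. Restricting the problem to a box

Removing a rectangle from a solution loses only the points that it covers uniquely. This gives the following.

**Observation 4.1.** *If each rectangle of a solution is removed with probability at most $p$, the expected profit is at least $1-p$ times the original profit.*

For $j=0,\dots,k-1$, consider the grid of spacing $k$ through $(j,j)$, and delete all rectangles that meet its lines. Each rectangle is deleted for $O(1)$ values of $j$, so some $j$ loses only an $O(1/k)$ fraction of the optimum. The boxes of the grid are independent instances. From now on we assume that everything lies in $[0,k]^2$.

### 4.3. Basic definitions and two key lemmas

Every rectangle $S$ contains an integer point. Fix one, $(o_x,o_y)$, and call it the *anchor* of $S$. The two tests $x\ge o_x$ and $y\ge o_y$ partition $S$ into four *quarters*, named NE, NW, SE and SW.

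A *diagonal instance* is a triple $\langle\mathcal P',\mathcal D',\mathcal G\rangle$ of one of two kinds. In the first kind, every rectangle of $\mathcal D'$ has all its points of $\mathcal P'$ in its NE and SW quarters. In the second kind, the same holds with NW and SE. The rectangles of $\mathcal G$ are already chosen, and the task is to find $\mathcal C\subseteq\mathcal D'$ maximizing $\mathsf{profit}(\mathcal P',\mathcal G\cup\mathcal C)$.

**Lemma 4.2.** *In time $n^{O(k^2)}$, one can list pairs of diagonal instances $\langle\mathcal P^+,\mathcal D^+,\mathcal G\rangle$ and $\langle\mathcal P^-,\mathcal D^-,\mathcal G\rangle$, where $\mathcal G,\mathcal D^+,\mathcal D^-$ are disjoint subsets of $\mathcal D$, such that the following hold.*

*(a) For each pair and all $\mathcal C^\pm\subseteq\mathcal D^\pm$,*
$$\mathsf{profit}(\mathcal P,\mathcal G\cup\mathcal C^+\cup\mathcal C^-)=\mathsf{profit}(\mathcal P^+,\mathcal G\cup\mathcal C^+)+\mathsf{profit}(\mathcal P^-,\mathcal G\cup\mathcal C^-).$$

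*(b) Every $\mathcal C\subseteq\mathcal D$ has the form $\mathcal G\cup\mathcal C^+\cup\mathcal C^-$ for some listed pair.*

The next lemma supplies the sweep. We think of $\kappa(p)$ as the time at which the sweep reaches $p$.

**Lemma 4.3.** *Let $v_1,\dots,v_r\in\mathbb R^2$ be given vectors of $\ell_\infty$-norm at most $\Delta$. One can list $2^{O(b^2\log k)}$ maps $\kappa$ from $[0,k]^2$ to totally ordered sets, each computable in time polynomial in $n$ and $k$, such that the following hold.*

*(a) If $p$ and $p+v_j$ lie in $[0,k]^2$, then $\kappa(p)\ne\kappa(p+v_j)$ for at most a $(\log k)^{O(1)}/k$ fraction of the list.*

*(b) Each map takes each value at $O(k^r)$ points.*

*(c) For each map and each of its values $\tau$, there are $O(b^2k^r)$ axis-parallel segments of length at most one whose union meets every connected subset of $[0,k]^2$ that contains points $p,p'$ with $\kappa(p)\le\tau<\kappa(p')$.*

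These lemmas are proved in Sections 5.2 and 5.3.

### 4.4. Algorithm for a diagonal instance

By symmetry, consider a diagonal instance $\langle\mathcal P',\mathcal D',\mathcal G\rangle$ of the first kind. Let $v_j$ be the vector from the SW corner to the NE corner of the $j$th shape, and take a map $\kappa$ from Lemma 4.3.

Delete every rectangle of $\mathcal D'$ whose SW and NE corners have different values. Give each remaining rectangle the common value of these corners. Sort the points and the remaining rectangles together by value, breaking ties arbitrarily.

A *cut* splits this sequence into a prefix and a suffix. A *crossing matching* of a cut is a list of pairs $(p_i,S_i)$ such that the cut separates each pair, and $p_i\in S_j$ holds exactly when $i=j$.

**Lemma 4.4.** *Every crossing matching has at most $W=O(b^2k^r)$ pairs.*

*Proof.* Let $\tau$ be the value of the last item of the prefix. By Lemma 4.3(b), only $O(k^r)$ items have value $\tau$. Discard the pairs containing them. Each remaining pair has one value below $\tau$ and one above.

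The point $p_i$ lies in the NE or SW quarter of $S_i$. Let $c_i$ be the corresponding corner, and let $R_i$ be the closed axis-parallel box spanned by $p_i$ and $c_i$. By Lemma 4.3(c), every $R_i$ meets one of $O(b^2k^r)$ segments.

Group the pairs by anchor and quarter. Consider an NE group; SW groups are symmetric. Within the group, $p_i\in S_j$ if and only if $p_i\le c_j$ in both coordinates. Suppose that the $x$-ranges of $R_i$ and $R_j$ meet, where $i\ne j$ and $y(c_i)\le y(c_j)$. Then $x(p_i)\le x(c_j)$ and $y(p_i)\le y(c_j)$, so $p_i\in S_j$, a contradiction. The $y$-ranges are disjoint for the same reason.

Hence a segment meets at most one box of each group. It is within distance $\Delta$ of only $O(1)$ anchors, so it meets $O(1)$ boxes in total. □

The next step is the usual dynamic programming for bounded mim-width [2, 5]. We include it for completeness.

**Lemma 4.5.** *The instance that remains after the deletion can be solved exactly in time $n^{O(W)}$.*

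*Proof.* The *trace* of a family on a point set assigns to each point the number of members containing it, capped at 2.

Fix a cut, and let $\mathcal C$ be a family of rectangles on one side. We claim that its trace on the points of the other side is also the trace of at most $2W$ of its members. Take a minimal $\mathcal C_1\subseteq\mathcal C$ that covers the same points of the other side as $\mathcal C$. Then take a minimal $\mathcal C_2\subseteq\mathcal C\setminus\mathcal C_1$ that covers the same such points as $\mathcal C\setminus\mathcal C_1$. By minimality, each of the two families gives a crossing matching, so each has at most $W$ members. Their union has the same trace as $\mathcal C$. This proves the claim, and so all traces can be listed in time $n^{O(W)}$.

A *state* of the cut is a pair $(f,g)$. Here $f$ is the trace of a family of prefix rectangles on the suffix points, and $g$ is the trace of a family of suffix rectangles on the prefix points. We draw arcs from a state $(f,g)$ to a state $(f',g')$ of the next cut as follows.

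- Suppose that the next item is a rectangle $S$. There is an arc "skip $S$" if $f'=f$ and $g=g'$. There is an arc "take $S$" if $f'=\min\{2,f+\mathbf 1_S\}$ and $g=\min\{2,g'+\mathbf 1_S\}$. Both have weight 0.
- Suppose that the next item is a point $p$. There is an arc if $f'$ is a restriction of $f$ and $g$ is a restriction of $g'$. It has weight 1 if $f(p)+g'(p)+|\{S\in\mathcal G:p\in S\}|=1$, and weight 0 otherwise.

The first and last cuts have one state each. Consider a path between them. Forward induction shows that every $f$ is the trace of the taken prefix rectangles. Backward induction shows the corresponding statement for $g$. So the weight of the path is the profit of the taken rectangles together with $\mathcal G$. Conversely, every solution gives a path. A heaviest path therefore yields an optimal solution. □

### 4.5. Proof of Theorem 2.2

For each diagonal instance, try every map $\kappa$ and keep the best solution. By Observation 4.1 and Lemma 4.3(a), this loses at most a $(\log k)^{O(1)}/k$ fraction of its optimum. Then take the best pair from Lemma 4.2 in each box, and the best grid from Section 4.2.

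The total loss is a $(\log k)^{O(1)}/k$ fraction. Since $r\ge2$, the total time is $n^{O(b^2k^r)}$. A suitable $k=O((1/\varepsilon)^{1+\delta_0})$ makes the loss at most $\varepsilon/2$, which gives a $(1+\varepsilon)$-approximate solution. The exponent is then
$$O\bigl((1/\varepsilon)^{(1+\delta_0)(r+2\delta_0)}\bigr),$$
which is $O((1/\varepsilon)^{r+\delta})$ for small $\delta_0$. □

## 5. Proofs of key lemmas

### 5.1. Proof of Lemma 3.1

#### 5.1.1. From the formula to a set system

Repeatedly remove each variable that occurs with only one sign, together with its clauses. This preserves $\mathsf{viol}(\varphi)$, and afterwards every literal occurs at most twice.

The system $H_1$ has one element for each variable, each clause and each occurrence of a literal. For each literal $L$, it has a set $A_L$ consisting of the variable of $L$ and all occurrences of $\neg L$. For each occurrence $o$ in a clause $c$, it has the sets $\{o\}$ and $\{o,c\}$. The incidence graph has $O(m)$ vertices and maximum degree at most three.

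Given a satisfying assignment, choose $A_L$ for every true literal $L$. In each clause $c$, choose $\{o,c\}$ for one true occurrence $o$, and the singletons of the other true occurrences. This leaves no defect.

Conversely, given any subfamily, set a variable $x$ to true exactly when $A_x$ is chosen. Suppose that there is no defect among a clause $c$, its occurrences and its variables. Then some $\{o,c\}$ is chosen. If $L$ is the literal of $o$, then $A_{\neg L}$ is not chosen, so $A_L$ is chosen and $L$ is true. Each defect is involved in at most three clauses, and therefore $\mathsf{def}(H_1)\ge\mathsf{viol}(\varphi)/3$.

#### 5.1.2. Drawing the incidence graph

We construct a system $H_2$, with sets of size at most three, whose incidence graph is drawn with internally disjoint paths in the $(r+1)$-dimensional grid of side $O(m^{1/r})$. For $r\ge2$, take $H_2=H_1$ and apply (F3).

Let $r=1$. Put the set vertices on the bottom row and the element vertices on the top row. Give each vertex three private columns and each edge a private row. This draws the edges as *wires* in a grid of side $O(m)$, where wires meet only at common ends and at proper crossings. Direct each wire from its set to its element.

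We replace each crossing, say of wires $A\to u$ and $A'\to u'$, by a gadget. It has new elements $w,a_0,a_1,a_2,a_0',a_1',a_2'$. In $A$ we replace $u$ by $a_0$, and in $A'$ we replace $u'$ by $a_0'$. We add the sets
$$\{w,a_i,a_j'\}\ \ (i,j\in\{0,1\}),\qquad \{a_1,a_2\},\ \{a_2,u\},\qquad \{a_1',a_2'\},\ \{a_2',u'\}.$$
Gadgets on the same wire are chained in their order along it.

Suppose that no new element is a defect. Then exactly one triple is chosen, and it contains $a_1$ if and only if $A$ is chosen. Hence $\{a_2,u\}$ is chosen if and only if $A$ is. The same holds for $A'$. Moreover, every choice for $A$ and $A'$ extends to the gadget without defects among its new elements.

To draw the gadgets, refine the grid by a factor of ten, and regard a crossing as the origin. Put $w$ at the origin and the four triples at $(\pm1,0)$ and $(0,\pm1)$. Put $a_0,a_0',a_1,a_1'$ in cyclic order at $(\pm1,\pm1)$. Join these four corners to the four arms of the crossing by the path $(1,1),(2,1),(2,0)$ and its rotations by multiples of $90^\circ$. Opposite corners are joined to opposite arms, so the labels can be placed to match the wires. On the outgoing arm of the first wire, put the vertices $\{a_1,a_2\}$, $a_2$ and $\{a_2,u\}$ at distances 3, 4 and 5. Do the same for the second wire.

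This defines $H_2$. A subfamily of $H_1$ without defects extends to one of $H_2$. Conversely, restrict a subfamily of $H_2$ to the original sets. If $u$ is then a defect in $H_1$, there is a defect in $H_2$ either at $u$ or in a gadget on a wire ending at $u$. Each gadget lies on two wires, so $\mathsf{def}(H_2)\ge\mathsf{def}(H_1)/2$.

#### 5.1.3. From the drawing to runs and links

Refine the drawing of $H_2$ by a factor of ten. Consider a set $A$ drawn at a grid point $v$, and let its $i$th path, $i\in\{1,2,3\}$, leave $v$ in the unit direction $d$. We change the start of this path as follows.

- If $d=-e_0$, the path still starts at $v$.
- If $d=e_0$, we remove its first five steps, so that it starts at $v+5e_0$.
- Otherwise it starts at $v+(i+1)e_0$, takes one step in direction $d$, descends parallel to $e_0$ to $v+d$, and continues as before.

Because of the refinement, the new paths are disjoint except at their element ends. The segment from $v$ to $v+5e_0$ meets them exactly in the starting points of the paths of $A$.

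Each path has an interior vertex whose two incident steps are parallel to $e_0$. In the three cases we may take $v-e_0$, $v+6e_0$ and $v+d+e_0$. By omitting this vertex if necessary, we write the path as $p_0,p_1,\dots,p_{2t}$ with an even number of steps, where $p_{2t}$ is its element end.

Let $U$ be the set of retained vertices, translated to have non-negative coordinates. The sets of $H$ are all consecutive pairs $\{p_i,p_{i+1}\}$ and, for each $A$, the set $\hat A$ of the starting points of its paths. Each of these is a run or a link.

If none of $p_0,\dots,p_{2t-1}$ is a defect, the chosen pairs alternate along the path, and the last pair is chosen exactly when $\hat A$ is. Both alternating patterns are available. So $\mathsf{def}(H_2)=0$ implies $\mathsf{def}(H)=0$.

Conversely, given a subfamily of $H$, choose $A$ whenever $\hat A$ is chosen. Each resulting defect $u$ of $H_2$ forces a defect of $H$ on a path ending at $u$. These defects are distinct for distinct $u$. Therefore $\mathsf{def}(H)\ge\mathsf{def}(H_2)\ge\mathsf{viol}(\varphi)/6$. □

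### 5.2. Proof of Lemma 4.2

A *cell* is a square $[i,i+1)\times[j,j+1)$ with integers $i,j$. The algorithm enumerates all families $\mathcal G\subseteq\mathcal D$ of $O(k^2)$ rectangles. For each cell, it also enumerates two boxes, each of which is empty or is the bounding box of at most four input points in the cell. There are $n^{O(k^2)}$ choices in total.

Call an input point *live* if at most one member of $\mathcal G$ contains it. Let $\mathcal P^+$ consist of the live points in the chosen boxes, and let $\mathcal P^-$ consist of the other live points. Put a rectangle $S\notin\mathcal G$ into $\mathcal D^+$ if all its live points belong to $\mathcal P^+$ and lie in its NE and SW quarters. Otherwise, put it into $\mathcal D^-$ if all its live points belong to $\mathcal P^-$ and lie in its NW and SE quarters.

Only live points can contribute to the profit, and no rectangle of $\mathcal D^\pm$ contains a point of $\mathcal P^\mp$. This proves (a). To prove (b), fix $\mathcal C\subseteq\mathcal D$. We build $\mathcal G\subseteq\mathcal C$ in two steps.

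**Step 1: one diagonal for each rectangle.** Partition $\mathcal C$ into $O(k^2)$ classes by shape and anchor. From each class, put into $\mathcal G$ the three highest, three lowest, three leftmost and three rightmost members, or all members if there are fewer than three.

Let $S\in\mathcal C\setminus\mathcal G$. The three highest members of its class are at least as high as $S$. Either two of them are weakly to the right of $S$, or two are weakly to its left. In the first case both contain the NE quarter of $S$, and in the second case both contain its NW quarter. So one of these two quarters has no live point.

The same holds for every pair of adjacent quarters. Hence the live points of $S$ lie in two opposite quarters. This remains true as $\mathcal G$ grows.

**Step 2: separating the two diagonals.** A cell $Q$ meets at most one quarter of a rectangle $S$. We call the name of that quarter the *type* of $S$ at $Q$. For type NE, the set $S\cap Q$ has the form $Q\cap\{x\le x_0,\ y\le y_0\}$. For type NW, it has the form $Q\cap\{x\ge x_0,\ y\le y_0\}$.

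Call an input point of $Q$ *shared* if it lies in members $S,T$ of $\mathcal C\setminus\mathcal G$ of types NE and NW. If there is a shared point, take a highest one and add its $S$ and $T$ to $\mathcal G$. Their union contains every point of $Q$ that is no higher. Do this a second time with the updated $\mathcal G$. A point that is still shared lies in a rectangle from each round, so it is not live.

For each type $\omega$, let $L_\omega$ be the set of live points of $Q$ that are covered by members of $\mathcal C\setminus\mathcal G$ of type $\omega$. Suppose that $p\in L_{\rm NE}$ and $p'\in L_{\rm NW}$ satisfy $x(p')\le x(p)$. Then the lower of the two points is shared and live, which is impossible. So $L_{\rm NE}$ lies strictly to the left of $L_{\rm NW}$, and their bounding boxes are disjoint.

Apply the symmetric procedure to all four pairs of adjacent types in every cell. This adds $O(k^2)$ rectangles. Later additions only shrink the sets $L_\omega$, so the bounding boxes stay disjoint.

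Finally, in each cell choose the bounding boxes of $L_{\rm NE}$ and $L_{\rm SW}$. Then $L_{\rm NE}\cup L_{\rm SW}\subseteq\mathcal P^+$ and $L_{\rm NW}\cup L_{\rm SE}\subseteq\mathcal P^-$. By Step 1, every member of $\mathcal C\setminus\mathcal G$ belongs to $\mathcal D^+\cup\mathcal D^-$. □

### 5.3. Proof of Lemma 4.3

Write $|\cdot|$ for the $\ell_\infty$-norm, and let
$$B_\rho=\Bigl\{\sum_{j=1}^r z_jv_j:\ z_j\in\mathbb Z,\ |z_j|\le\rho\Bigr\}.$$
This set is symmetric about the origin and has at most $(2\rho+1)^r$ elements.

We will let $\kappa(p)$ be the first point of $p+B_\rho$ in a random order, for a random $\rho$. This follows the partitioning method of Călinescu, Karloff and Rabani [7]. A fully random order would not give property (c), so we use randomness at only a constant number of scales.

#### 5.3.1. Auxiliary lemmas

**Lemma 5.1.** *The norms of the nonzero vectors in $B_{2k+2}$ lie in at most $r$ intervals of the form $[t/R,t]$, where $R=r\cdot r!\,(2k+2)^r$.*

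*Proof.* Cover the norms greedily, starting from the largest. If $r$ intervals do not suffice, there are nonzero $g_0,\dots,g_r\in B_{2k+2}$ with $|g_{i+1}|<|g_i|/R$. Their coefficient vectors in $\mathbb Z^r$ are linearly dependent. By Cramer's rule, $\sum c_ig_i=0$ for some integers $c_i$, not all zero, with $|c_i|\le R/r$. For the first $i$ with $c_i\ne0$, we get
$$|g_i|\le\sum_{j>i}|c_j|\,|g_j|<|g_i|,$$
a contradiction. □

A *record* of a sequence is an entry that is smaller than all earlier entries.

**Lemma 5.2.** *Fix a sequence of distinct words of length $L$ over an alphabet of size $N$. Order the alphabet uniformly at random, independently for each position, and compare words lexicographically. The expected number of records is at most $(1+\ln N)^L$.*

*Proof.* We use induction on $L$; the case $L=0$ is clear. List the initial letters in the order of their first appearance. A record beginning with the $i$th letter must be a record among the words beginning with that letter. In addition, this letter must be the smallest of the first $i$ letters. The latter event has probability $1/i$ and is independent of the orders at later positions. Summing over $i$ gives the bound. □

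#### 5.3.2. Construction of the maps

Let $E$ be a closed square of integer side $\sigma_0=O(k)$ that contains $[0,k]^2+B_{k+1}$. Put
$$\sigma_i=\sigma_0b^{-i},\qquad q=bk(2k+3)^{2r}+1,$$
so that $q$ is coprime to $b$. Choose $s\in\{0,\dots,q-1\}$. For $i\ge0$, the *level-$i$ grid* consists of half-open squares of side $\sigma_i$, with origin $(s\sigma_0/q,\ s\sigma_0/q)$. These grids are nested. Equally spaced shifts of this kind were used by Chan [8].

The squares of each grid are indexed by $\mathbb Z^2$. The $i$th *digit* of a point is the index of its level-$i$ square modulo $b$. The $0$th digit identifies the level-$0$ square of a point of $E$. For $i\ge1$, the $i$th digit identifies a level-$i$ square within its parent.

Level $0$ is *active*. A level $i\ge1$ is *active* if $\sigma_{i-1}>1$, or if some $g\in B_{2k+2}$ satisfies
$$\sigma_i/q\le|g|<\sigma_{i-1}.$$
The numbers $\sigma_0$, $q$ and $R$ are $k^{O(1)}$, and $b\ge k^{\delta_0}$. By Lemma 5.1, the number $L$ of active levels is therefore $O(1)$. Their indices are polynomially bounded, because the vectors $g$ have polynomial bit length.

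For each active level $i$, choose an ordering $\pi_i$ of the $b^2$ digits. The *label* of $u\in E$ contains two entries for each active level $i$, in increasing order of $i$:

1. the index of the level-$(i-1)$ square of $u$ (omitted for $i=0$);
2. the rank of the $i$th digit of $u$ under $\pi_i$.

The label ends with $u$ itself. We order $E$ lexicographically by labels, comparing pairs lexicographically as well. This is a total order.

Finally, choose $\rho\in\{1,\dots,k\}$ and define $\kappa(p)=\min(p+B_\rho)$. There are $qk((b^2)!)^L=2^{O(b^2\log k)}$ choices of $s$, the orderings and $\rho$. Each map is computable in polynomial time. Property (b) holds because $\kappa(p)=\tau$ implies $p\in\tau+B_\rho$.

#### 5.3.3. Proof of property (a)

Make all choices uniformly and independently. Fix $p$, and let $F=p+B_{k+1}$. Call $s$ *good* if any two distinct points $u,u'\in F$ lie in the same level-$i$ square whenever $|u-u'|<\sigma_i/q$.

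For one pair, it suffices to check the finest such level. Since $q$ is coprime to $b$, the shift modulo $\sigma_i$ is uniform on the $q$ multiples of $\sigma_i/q$. So the pair is separated with probability at most $2/q$. Thus $s$ fails to be good with probability at most $|F|^2/q\le1/k$.

Let $s$ be good. Suppose that distinct $u,u'\in F$ share a level-$(i-1)$ square and that level $i$ is inactive. We have $u-u'\in B_{2k+2}$ and $|u-u'|<\sigma_{i-1}$. Hence $|u-u'|<\sigma_i/q$, and the points also share a level-$i$ square.

It follows that any two points of $F$ are first separated at an active level. So the order on $F$ is the lexicographic order of their words of active digits, and these words are distinct.

List $F$ so that every $p+B_t$ with $0\le t\le k+1$ is a prefix. By Lemma 5.2, the expected number of records is at most $(1+2\ln b)^L$. Now observe that
$$p+B_{\rho-1}\ \subseteq\ p+v_j+B_\rho\ \subseteq\ p+B_{\rho+1}.$$
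Thus $\kappa(p)=\kappa(p+v_j)$ unless there is a record in $(p+B_{\rho+1})\setminus(p+B_{\rho-1})$. Each record lies in this set for at most two values of $\rho$. Therefore
$$\Pr[\kappa(p)\ne\kappa(p+v_j)]\le\frac{1+2(1+2\ln b)^L}{k}.$$

#### 5.3.4. Proof of property (c)

Let $I=\{u\in E:u\le\tau\}$. Classify its points by the first entry in which their label differs from that of $\tau$, counting $\tau$ itself with the last entry.

A digit entry contributes at most $b^2$ grid squares, intersected with $E$. Consider any other entry, and let $i$ be the preceding active level. The entry can contribute only if level $i+1$ is inactive, which implies $\sigma_i\le1$. It then contributes a lexicographic initial part of one level-$i$ square. This is a union of two rectangles, possibly degenerate or partly open.

So $I$ is the intersection of $E$ with a union of $O(b^2)$ *pieces*. Each piece is either a rectangle with sides at most one, or a square with side greater than one. By the symmetry of $B_\rho$, a point $p\in[0,k]^2$ has $\kappa(p)\le\tau$ exactly when $p\in J+B_\rho$ for some piece $J$.

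We select the following segments. First take all $O(k^2)$ edges of the integer grid in $[0,k]^2$. For a piece with sides at most one, take the sides of its $O(k^r)$ translates by $B_\rho$.

For a larger square $J$, treat each open unit cell $Q$ separately. For each translate with a corner in $Q$, take the horizontal and vertical chords of $Q$ through that corner. Every other translate misses $Q$, contains $Q$, or meets $Q$ as an axis-parallel half-plane does. Half-planes facing the same way are nested, so we take only the chord bounding the largest one in each of the four directions. Over all cells, this gives $O(k^r+k^2)=O(k^r)$ segments for $J$.

We have selected $O(b^2k^r)$ segments. A connected set that avoids them lies in one open cell, and membership in each $J+B_\rho$ is constant on it. This proves (c). □

## 6. Fixed shapes and few ribbons

In Theorem 2.1 the shapes depend on the formula. They can be fixed in advance if we allow coordinates in a fixed real number field, written as rational combinations of a basis.

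**Theorem 6.1.** *Let $r\ge2$ and $\alpha_1=0$, and let $\alpha_2,\dots,\alpha_r\in(0,1)$ be algebraic numbers that are linearly independent over $\mathbb Q$. Both conditional bounds of Theorem 2.1 hold for translates of the $r$ rectangles $(1+\alpha_j)\times(1-\alpha_j)$, with coordinates in $\mathbb Q(\alpha_2,\dots,\alpha_r)$.*

*Proof.* It suffices to realize the grid system of Lemma 3.1. Let $g>0$ be the minimum of $1$ and all values $|\sum_{j\ge2}c_j\alpha_j|$, where $c$ is a nonzero integer vector with $|c_j|<K$. Put $\lambda=g/(4K)$. In the coordinates of Lemma 3.2, place the element $z$ at
$$X=z_1+\dots+z_r,\qquad Y=\lambda z_0+\sum_{j\ge2}\alpha_jz_j.$$
Each grid line parallel to $e_0$ becomes a cluster of length less than $g/4$. Distinct clusters with the same $X$ are more than $g/2$ apart. So a run is realized by a unit square as in Lemma 3.2.

For a link in direction $e_j$, take the axis-parallel rectangle with its two points as opposite corners. Its size is $(1+\alpha_j)\times(1-\alpha_j)$, and it meets the lines $X\in\mathbb Z$ only at these corners. The rest is as in Section 3.4. □

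For example, after scaling, $2\times2$ squares together with $3\times1$ rectangles already force the exponent 2.

The algorithm of Theorem 2.2 uses only arithmetic, comparisons and rounding on numbers of polynomial bit length. It therefore also works over a fixed real number field, and the exponent in Theorem 6.1 is tight.

For $r\ge3$, irrational lengths are needed in Theorem 6.1, assuming ETH. Indeed, consider any fixed list of axis-parallel shapes whose side lengths are multiples of $1/N$, scaled to be at least one. Apply Lemma 4.3 to the two vectors $(1/N,0)$ and $(0,1/N)$. Opposite corners of a rectangle are joined inside it by $O(1)$ such steps, so the deletion probability grows by only a constant factor. Section 4 then gives time $n^{O((1/\varepsilon)^{2+\delta})}$.

Our construction also limits the exact algorithm for $k$ ribbons [18, Lemma 3.1].

**Theorem 6.2.**

*(a) Under ETH, unique coverage on axis-parallel unit squares, with the points in $k$ ribbons, cannot be solved in time $n^{o(k/\log k)}$.*

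*(b) On $\mathrm{Rect}(2,\eta)$ and on $\mathrm{Sq}(2,\eta)$, the problem is NP-hard even when the points lie in two consecutive ribbons and have horizontal extent less than two.*

*Proof.* Apply Lemma 3.1 with $r=1$. The resulting system has $\mathsf{def}(H)=0$ exactly when $\varphi$ is satisfiable. Deciding this for $(3,3)$-formulas is NP-hard, and under ETH it cannot be done in time $2^{o(m)}$ [17, 23].

The realization in Section 3.4 uses $O(m)$ ribbons and has $n=m^{O(1)}$. This proves (a).

For (b), fold the grid by mapping $(z_0,z_1)$ to
$$\ell=z_1\bmod2,\qquad h=z_0+K\lceil z_1/2\rceil.$$
This map is injective and preserves runs. Every link joins layers $0$ and $1$, with step $0$ or $K$. Lemma 3.2 realizes the system with $0\le X\le1$ and $0\le Y\le1/100$ at every point. So the points lie in an axis-parallel square of side $1.01$, which we translate into two ribbons. □

## 7. Conclusion

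For axis-parallel rectangles of $r$ shapes with side lengths within a constant factor, the best exponent of an approximation scheme for unique coverage is $(1/\varepsilon)^r$ under ETH, up to an arbitrarily small change in $r$. The scheme of Ito et al. is the case $r=1$. Under the same hypothesis, neither its running time nor its exact algorithm for ribbons extends to a second shape in general.

Ito et al. also ask for a scheme with running time $f(\varepsilon)n^{O(1)}$. Our results do not exclude one. They show that, under Gap-ETH, $f(\varepsilon)$ cannot be $2^{o(1/\varepsilon^r)}$.

For unit squares in $r$ orientations we have proved only the lower bound. Lemmas 4.2 and 4.4 use the fact that all sides are axis-parallel, and we do not know whether $r$ is also the right exponent for rotated squares.
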